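# A SHORT PROOF OF NOISELESS RECOVERY BY GREEDY SPARSE BAYESIAN LEARNING UNDER INCOHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the recovery of an $s$-sparse signal from noiseless measurements by the sequential algorithm of Tipping and Faul, with greedy selection and unit-norm dictionary columns. Karseras, Leung and Dai stated that recovery is exact, in the limit of zero noise variance, when the coherence is below $0.375/s$. We give a short, self-contained proof under the weaker, optimal bound $1/(2s-1)$. It applies the classical estimate for matching pursuit to one auxiliary vector and then uses the Cauchy–Schwarz inequality. The same argument works when the data are noiseless but the algorithm uses a fixed variance $\sigma^2>0$. No wrong column is then ever selected, and the error is $O(\sigma)$ for a fixed stopping threshold.

***Index Terms*—** sparse Bayesian learning, exact recovery, coherence, orthogonal least squares

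## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) estimates a sparse signal by fitting a separate prior variance to each entry. The sequential algorithm of [1] fits these variances one at a time, and Karseras, Leung and Dai [2] use it to track signals in sensor networks. The cost being minimised is not convex, so knowledge of its global minima [3] does not tell us what the algorithm returns. The main result of [2], its Theorem 2, addresses this: in the noiseless limit, coherence below $0.375/s$ ensures exact recovery of every $s$-sparse signal. No proof is printed in [2]. The subject is developed further in the thesis [4], whose proofs we were unable to consult.

The shortest proofs known to us go through Orthogonal Least Squares (OLS). Work in [5] shows that the greedy additions of SBL become those of OLS as the noise variance vanishes. OLS differs from Orthogonal Matching Pursuit (OMP) by a normalising factor that changes with the column and the iteration. This factor is the obstacle to reusing the OMP analysis of [6]. In [7] it is handled by deriving a recursion for a recovery condition along the iterations and proving a monotonicity lemma. In [8] the dictionary is projected and renormalised at each iteration, its new coherence is bounded, and [6] is applied to the result. Both routes give the bound $1/(2s-1)$, so that constant is not new in the noiseless limit.

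Our contribution is to absorb the normalising factor into one positive semidefinite matrix. The OMP estimate is then needed only for the original dictionary, and a single Cauchy–Schwarz inequality replaces the recursion of [7] or the coherence bound of [8]. The argument does not require the fit to be an orthogonal projection. It therefore also covers the algorithm run on noiseless data with $\sigma^2>0$, where re-estimations and deletions can occur.

Section 2 sets out the model and the algorithm. Section 3.1 proves the recovery theorem, and Sections 3.2 and 3.3 give extensions that this proof does not need. Section 4 examines the hypotheses through two examples.

## 2. SYSTEM MODEL

The measurements are

$$y=\Phi x,$$

where $\Phi\in\mathbb R^{m\times n}$ has unit-norm columns $\phi_i$ and coherence $\mu=\max_{i\ne j}|\phi_i^T\phi_j|$. The support $\mathcal S$ of $x$ has at most $s$ elements. We write $V=\operatorname{span}\{\phi_k:k\in\mathcal S\}$.

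### 2.1. SBL and the sequential algorithm

SBL gives $x_i$ the prior $\mathcal N(0,\gamma_i)$, where $\gamma_i=\alpha_i^{-1}\ge0$ in the notation of [2]. The *active set* is $\mathcal I=\{i:\gamma_i>0\}$. With $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma=\sigma^2I+\Phi\Gamma\Phi^T$, the cost and the posterior mean are

$$\mathcal L=\log|\Sigma|+y^T\Sigma^{-1}y,\qquad \hat x=\Gamma\Phi^T\Sigma^{-1}y .$$

The algorithm starts from $\gamma=0$. Each step changes one $\gamma_i$, which adds, re-estimates or deletes an index. As in [2], $\sigma^2$ is not learned.

The choice of index is left open in [1] and is not spelled out in [2], which likens the algorithm to greedy pursuit. We use the standard greedy rule: make the change that lowers the cost most, breaking ties arbitrarily. Section 3.3 covers other greedy rules, and Section 4.2 shows that the theorem is false for an unrestricted choice.

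### 2.2. The noiseless limit

In [2] the noiseless setting means $\sigma^2\to0$, with the cost scaled by $\sigma^2$. We include a proof of the limit formula for completeness.

**Theorem 1** ([2, Theorem 1]). *For fixed $\gamma$,*

$$\mathcal L_0:=\lim_{\sigma^2\to0}\sigma^2\mathcal L=\|y-\Phi_{\mathcal I}\Phi_{\mathcal I}^\dagger y\|_2^2 .$$

*If $|\mathcal I|<m$ and $y\in\operatorname{span}(\Phi_{\mathcal I})$, then also $\mathcal L\to-\infty$.*

*Proof.* The matrix $\Phi\Gamma\Phi^T$ has range $\operatorname{span}(\Phi_{\mathcal I})$. In an orthonormal eigenbasis $w_l$ with eigenvalues $\lambda_l\ge0$,

$$\mathcal L=\sum_l\Big[\log(\sigma^2+\lambda_l)+\frac{(w_l^Ty)^2}{\sigma^2+\lambda_l}\Big].$$

Hence $\sigma^2\mathcal L\to\sum_{\lambda_l=0}(w_l^Ty)^2$, which is the first claim. Under the further hypotheses some $\lambda_l$ vanish. Each of these contributes $\log\sigma^2$, and the other terms stay bounded. ∎

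The *noiseless algorithm* is the sequential algorithm with cost $\mathcal L_0$. It stops when no step lowers this cost. Its estimate is $\hat x_{\mathcal I}=\Phi_{\mathcal I}^\dagger y$, with zeros elsewhere. This is the limit of the posterior mean when the active columns are independent.

### 2.3. Scores

Put $H=\Phi_{\mathcal I}\Phi_{\mathcal I}^\dagger$ for the noiseless algorithm, and $H=\Phi\Gamma\Phi^T\Sigma^{-1}=I-\sigma^2\Sigma^{-1}$ for $\sigma>0$. In both cases $H$ is symmetric, $0\preceq H\preceq I$, its range is $\operatorname{span}(\Phi_{\mathcal I})$, and $Hy=\Phi\hat x$. Define

$$r=(I-H)y=\Phi(x-\hat x),\qquad q_i=\phi_i^Tr,\qquad d_i=1-\phi_i^TH\phi_i .$$

The *score* of index $i$ is $\rho_i=q_i^2/d_i$. If $d_i=0$, then $(I-H)\phi_i=0$ and so $q_i=0$; we then set $\rho_i=0$.

In the noiseless algorithm, adding $i$ removes from $r$ its component along $(I-H)\phi_i$, and so lowers $\mathcal L_0$ by exactly $\rho_i$. Active indices have score zero, and re-estimation or deletion cannot lower $\mathcal L_0$. The algorithm therefore adds an index of largest score until all scores vanish.

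## 3. PERFORMANCE GUARANTEES

### 3.1. Exact recovery

Since $0.375/s<1/(2s-1)$, the following contains Theorem 2 of [2].

**Theorem 2.** *Let $\Phi$ have unit-norm columns and coherence $\mu<1/(2s-1)$, and let $y=\Phi x$ with $x$ $s$-sparse. Then the noiseless algorithm with greedy selection stops after $|\mathcal S|$ steps, with $\mathcal I=\mathcal S$ and $\hat x=x$.*

*Proof.* **Step 1: the classical OMP estimate** (cf. [6, 9]). Let $v=\Phi e$, where $e\ne0$ is supported on $\mathcal S$. Choose $k\in\mathcal S$ with $|e_k|=\|e\|_\infty$. For every $j\notin\mathcal S$, the triangle inequality gives

$$|\phi_k^Tv|\ \ge\ \big(1-(s-1)\mu\big)\|e\|_\infty\ >\ s\mu\|e\|_\infty\ \ge\ |\phi_j^Tv| . \tag{1}$$

**Step 2: if $\mathcal I\subseteq\mathcal S$, $j\notin\mathcal S$ and $\rho_j>0$, then $\rho_k>\rho_j$ for some $k\in\mathcal S$.** The matrix

$$B=H+rr^T/\rho_j$$

is positive semidefinite with range in $V$, and for every $i$,

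$$\phi_i^TB\phi_i=1+d_i\,(\rho_i/\rho_j-1). \tag{2}$$

In particular $\phi_j^TB\phi_j=1$, so $v=B\phi_j$ is a nonzero vector of $V$. Apply (1) to $v$, and then Cauchy–Schwarz for the form $B$. For some $k\in\mathcal S$,

$$1=(\phi_j^TB\phi_j)^2<(\phi_k^TB\phi_j)^2\le(\phi_k^TB\phi_k)(\phi_j^TB\phi_j)=\phi_k^TB\phi_k .$$

By (2), $\rho_k>\rho_j$.

**Step 3: conclusion.** While $\mathcal I\subsetneq\mathcal S$, the vector $e=x-\hat x$ is nonzero and supported on $\mathcal S$, so by (1) some score is positive. The algorithm then adds an index, which lies in $\mathcal S$ by Step 2. After $|\mathcal S|$ steps we have $\mathcal I=\mathcal S$ and $r=\Phi(x-\hat x)=0$. The algorithm stops, and (1) forces $\hat x=x$. ∎

The final cost is $\mathcal L_0=0$, so the algorithm has reached a global minimum.

### 3.2. A positive variance parameter

Step 2 holds for both choices of $H$ in Section 2.3. We can therefore also run the original algorithm first and let $\sigma\to0$ afterwards.

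**Theorem 3.** *Let $\Phi$, $x$ and $y$ be as in Theorem 2, and fix $\sigma,\tau>0$. Run the greedy sequential algorithm on $\mathcal L$ until no step lowers it by more than $\tau$. Then $\mathcal I\subseteq\mathcal S$ throughout, the algorithm stops, and its output satisfies*

$$\|\hat x-x\|_\infty\le3\sigma\sqrt{1+\tau}.$$

*Proof.* Here every $d_i$ is positive. Changing $\gamma_i$ by $\delta$ adds $\delta\phi_i\phi_i^T$ to $\Sigma$. As in [1], the rank-one formulas for the determinant and the inverse show that $\mathcal L$ falls by

$$\frac{\rho_i}{\sigma^2}\Big(1-\frac1u\Big)-\log u,\qquad u=1+\frac{\delta d_i}{\sigma^2}. \tag{3}$$

Every $u>1$ is available for every index, active or not.

Suppose $\mathcal I\subseteq\mathcal S$. A step that adds $j\notin\mathcal S$ has $u>1$, and it lowers the cost only if $\rho_j>0$. By Step 2 and (3), the same $u$ at some $k\in\mathcal S$ lowers the cost strictly more. So $j$ is never added.

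The algorithm stops because $\mathcal L\ge m\log\sigma^2$. At that point, taking $u=2$ in (3) gives $q_i^2\le\rho_i\le2\sigma^2(\tau+\log2)$ for all $i$. Since $(s-1)\mu<1/2$, the first inequality in (1) with $e=x-\hat x$ yields

$$\|x-\hat x\|_\infty\le2\max_i|q_i|\le3\sigma\sqrt{1+\tau}.\qquad∎$$

Thus $\hat x\to x$ as $\sigma\to0$ with $\tau$ fixed. Once the bound is below $\min_{k\in\mathcal S}|x_k|$, the final active set is exactly $\mathcal S$.

### 3.3. Other selection rules

In the noiseless algorithm an entering column receives the coefficient $q_i/d_i$. By (3), its optimal hyper-parameter $\alpha_i$ tends to $(d_i/q_i)^2$. Choosing the largest new coefficient, or the smallest new $\alpha_i$, is therefore the case $p=1$ below. The case $p=1/2$ is Theorem 2, and $p=0$ is OMP.

**Proposition 4.** *Fix $p\in[0,1]$. Theorem 2 remains true if each step adds an index maximising $|q_i|/d_i^{\,p}$ among those with $q_i\ne0$, and the algorithm stops when there is none.*

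*Proof.* Only Step 2 changes. Let $\mathcal I\subseteq\mathcal S$, $j\notin\mathcal S$ and $q_j\neq0$. Take

$$v=(d_j/q_j)\,r+2pH\phi_j\in V,$$

so that $\phi_j^Tv=d_j+2p(1-d_j)>0$. Since $H\succeq0$, we have $2|\phi_k^TH\phi_j|\le2-d_k-d_j$ for all $k$. So (1) gives $k\in\mathcal S$ with

$$d_j+2p(1-d_j)<d_j|q_k/q_j|+p(2-d_k-d_j),$$

that is, $d_j|q_k/q_j|>(1-p)d_j+p\,d_k$. In particular $q_k\ne0$, and hence $d_k>0$. By the weighted AM–GM inequality the right side is at least $d_j^{1-p}d_k^{\,p}$. Therefore $|q_k|/d_k^{\,p}>|q_j|/d_j^{\,p}$. ∎

## 4. EXAMPLES

### 4.1. The coherence bound is optimal

This fact is known [10]; see also [8]. The $2s$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{2s-1}$ have inner products $-1/(2s-1)$ and sum to zero. The sum of the first $s$ equals minus the sum of the other $s$. Two different $s$-sparse signals thus give the same measurements, and no algorithm recovers both.

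### 4.2. A selection rule is needed

Let $m=9$, $h=\frac13(1,\dots,1)^T$, $\Phi=[\,I\ \ h\,]$ and $y=h$. Then $s=1$ and $\mu=1/3<0.375$. Adding the nine columns of $I$ in turn lowers $\mathcal L_0$ by $1/9$ each time, and ends at zero cost with the wrong signal. So the statement in [2] cannot hold for arbitrary cost-reducing steps.

## 5. CONCLUSIONS

For noiseless data and coherence below $1/(2s-1)$, exact recovery by greedy sequential SBL in the zero-variance limit follows from the OMP estimate and one Cauchy–Schwarz inequality. The comparison of scores needs only that $H$ is positive semidefinite and that its range and the residual lie in the span of the true columns. For this reason it also controls the algorithm at every fixed positive variance. Noisy measurements are not treated here.
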